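# How Many Plans Must Fail? Tight Bounds for Learning Numeric Planning Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning with a learned action model is risky. A *safe* model removes the risk by permitting only plans that will succeed. With numeric preconditions this is too much to ask: in the worst case, no finite number of successful trajectories suffices to safely learn one linear inequality in two variables. In this work, we determine exactly how much safety must be given up.

Suppose the preconditions contain $K$ linear inequalities, each action involves $d$ numeric variables, and $q=\lfloor d/2\rfloor$. An agent faces an endless, adversarial sequence of problems, and must remain able to plan for a $1-\epsilon$ fraction of its training distribution. We prove that, for small $\epsilon$, finitely many trajectories suffice if and only if the agent may suffer $Kq$ failed plans in its lifetime. With $b\ge q$ failures per inequality and trajectories of length $H$, the sample complexity is $\tilde\Theta\big(\epsilon^{-1}(H/\epsilon)^{q/(b+1-q)}\big)$ for fixed $d$, $K$ and $b$.

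The upper bound is attained by GuardSAM, an algorithm that outputs ordinary PDDL2.1 models. With $2q-1$ failures per inequality, its sample complexity is polynomial in all parameters. We also characterize the failure threshold of every family of preconditions built from polynomial inequalities and Boolean connectives.

## 1. Introduction

A domain-independent planner needs an action model, and writing one by hand is difficult. Learning it from successful executions is attractive, but a learned model may yield plans that fail. The Safe Action Model Learning (SAM) framework [1, 2] returns models whose plans never fail. In classical planning, polynomially many trajectories make such a model sufficient for most problems.

Mordoch et al. [3, 4] carried this framework to numeric planning. Their N-SAM\* algorithm permits an action only inside the convex hull of the states in which it was observed, and they prove that no safe learner can permit more. They also show that linear preconditions cannot be safely learned from any bounded number of trajectories. The best safe learner therefore has no distribution-free guarantee of being useful. They name online learning and weaker safety guarantees as future work.

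In this work, we ask *how many plans must fail* before numeric action models become learnable. The agent learns from successful trajectories, is deployed on arbitrary problems, and may revise its model after a failure. We count failures over its entire lifetime. Safe learning is the case of zero failures.

The answer is a constant. It does not depend on the accuracy, the plan length, the numeric precision, or the number of problems. With $q=\lfloor d/2\rfloor$, our results include the following.

| Failures per inequality | Trajectories |
|---|---|
| fewer than $q$ | no finite number suffices |
| $q$ | $\tilde\Theta(H^q/\epsilon^{q+1})$ |
| any fixed $b\ge q$ | $\tilde\Theta\big(\epsilon^{-1}(H/\epsilon)^{q/(b+1-q)}\big)$ |
| $2q-1$ | $\tilde\Theta(H/\epsilon^2)$, polynomial in the domain size |
| $\tilde O(d)$ | $\tilde O(1/\epsilon)$, polynomial in the domain size |

The number $\lfloor d/2\rfloor$ already appears in [4], as the exponent in the cost of computing the convex hull. It reappears here because the combinatorial size of the hull measures what the trajectories leave undetermined.

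Finally, we treat nonlinear and disjunctive preconditions. In particular, a linear inequality in two variables and a disjunction $x\le u_1\vee y\le u_2$, which underlie the two impossibility results in [4], each become learnable when a single failure is allowed. All our results are theoretical.

## 2. Preliminaries

We use lifted PDDL2.1 domains [5] with deterministic actions and full observability, in the notation of [4]. The set of lifted actions is $A$, and the real action model is $M^*$. For $\alpha\in A$, the sets $L(\alpha)$ and $X(\alpha)$ contain the literals and numeric functions that can be bound to the parameters of $\alpha$.

Let $N_L=\max_\alpha|L(\alpha)|$. Padding with zeros, we take $|X(\alpha)|=d\ge2$ for all $\alpha$, and we write $q=\lfloor d/2\rfloor$ and $[k]=\{1,\dots,k\}$. When a grounding of $\alpha$ is applied in a state, the values of $X(\alpha)$ form a vector in $\mathbb R^d$, which we call the *point* of that step.

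**Definition 1 (Safe action model [2, 4]).** A model $M$ is *safe* if, whenever it allows an action in a state, $M^*$ also allows it and gives the same successor.

### 2.1 Action Model Learning

Aineto and Scala [6] maintain sound and complete approximations of a numeric model as demonstrations arrive. Watted et al. [7] respond to the negative results for numeric preconditions by heuristically simulating negative observations. Mehta et al. [8] introduced learning action models with a bounded number of faulty plans, and reduced it to concept learning with one-sided error. We know of no earlier result that determines the number of failures needed for numeric preconditions, or its trade-off with the number of trajectories.

### 2.2 Learning with Few Mistakes

Learning from positive examples with no false positives was studied by Natarajan [9], Goldberg [10] and Kivinen [11]. Hanneke et al. [12] recently showed that a single halfspace becomes learnable in this sense with $\tilde O(d^3)$ membership queries at points of the learner's choice. In planning, each query would mean resetting the world to a chosen state and risking a failure. Our agent does not choose its problems.

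Sayedi et al. [13] trade mistakes against abstentions for finite classes. Goel et al. [14] study abstention on a stream that mixes random and adversarial examples. In that model, Blanchard et al. [15] obtain $O(v\log(1/\epsilon))$ mistakes at abstention rate $\epsilon$ for VC dimension $v$, when the distribution is known. When it is unknown, the number of mistakes plus abstentions must grow polynomially with the length of the stream [16]. That task is two-sided and has no clean training set, so it is not directly comparable to ours. Edelman and Goel [16] ask what a finite clean sample can achieve. We answer a one-sided form of this question.

### 2.3 The N-SAM\* Algorithm

We adopt the assumptions of [2, 4]:

1. Every precondition is a conjunction of literals and linear inequalities, strict or not. We let $K\ge1$ bound the total number of inequalities over all actions.
2. Numeric effects are affine functions of the point.
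3. Distinct parameters of an action are bound to distinct objects, and arithmetic is exact.

Let $Q_\alpha$ be the convex hull of the observed points of $\alpha$. N-SAM\* omits unobserved actions. For an observed action, it requires every literal that held in all observed pre-states, records the observed Boolean changes as effects, and fits the numeric effects exactly. It then requires the point to lie in the affine hull $\operatorname{aff}Q_\alpha$ and to satisfy the facet inequalities of $Q_\alpha$.

The *skeleton* $M_0$ is this model with the facet inequalities deleted.

**Lemma 2.1.** If $M_0$ allows an action in a state, then its real Boolean preconditions hold there. If its real numeric preconditions also hold, then $M_0$ and $M^*$ give the same successor.

*Proof.* The Boolean claims are the safety of SAM [2]. Two affine maps that agree on the observed points agree on $\operatorname{aff}Q_\alpha$. ∎

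Now add any preconditions to $M_0$ and execute a plan of the resulting model. By Lemma 2.1 and induction, the plan either achieves its goal or reaches a step whose point satisfies the added preconditions but violates a real numeric precondition.

## 3. Problem Definition

The learner first receives $n$ independent samples from an unknown distribution $\mathcal D$. A sample is a problem together with the trajectory of a plan that solves it under $M^*$ in at most $H$ steps.

Deployment then proceeds in rounds $t=1,2,\dots$:

1. The learner fixes a *policy* $\pi_t$, which maps each problem to a plan or declines it.
2. A problem arrives. It is arbitrary, and may depend on the training set and on the policies so far.
3. If $\pi_t$ returns a plan, the plan is executed. The learner observes the execution until it ends or meets an inapplicable action.

A *failure* is a plan that meets an inapplicable action or misses its goal. A policy is *$(1-\epsilon)$-complete* if it declines a problem from $\mathcal D$ with probability at most $\epsilon$.

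An action model and a planner together form a policy. We assume only that the planner's plans are valid in the model, and that it finds one whenever one of length at most $H$ exists. Our lower bounds hold for all policies, whether or not they come from a model.

**Definition 2 (Sample complexity with $B$ failures).** Let $n(B,\epsilon,\delta)$ be the least $n$ for which some learner, possibly randomized, has the following property. For every $M^*$, every $\mathcal D$ and every way of choosing the problems, with probability at least $1-\delta$ there are at most $B$ failures in total and every $\pi_t$ is $(1-\epsilon)$-complete. If there is no such $n$, the value is $\infty$.

**Theorem 3.1 (Main result).** Fix $d\ge2$, $K\ge1$, $B\ge0$, and upper bounds $|A|\ge1$ and $N_L\ge2$. Let $b=\lfloor B/K\rfloor$. For all sufficiently small $\epsilon$, all $\delta\le1/2$ and all $H\ge1$,
$$
n(B,\epsilon,\delta)=\begin{cases}\infty & \text{if } b<q,\\[4pt] \tilde\Theta\!\left(\dfrac1\epsilon\left(\dfrac H\epsilon\right)^{q/(b+1-q)}\right)&\text{if } b\ge q.\end{cases}
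$$
Here $\tilde\Theta$ hides powers of $\log(H/(\epsilon\delta))$ and factors that depend on the fixed parameters.

We prove the lower bound next and the upper bound in Section 4.

### 3.1 Theoretical Analysis

To force many failures, we hide several forbidden points among many harmless ones. Finding one forbidden point must leave many candidates for the next. The following structure does this. It is a relative of the tree used in [16], but different branches may share points.

**Definition 3 (Ladder).** Let $\mathcal C$ be a family of subsets of $\mathbb R^d$. A *ladder* for $\mathcal C$ of depth $\Lambda$, width $\Delta$ and thickness $w$ consists of

- sets $Z_{j,v}\subset\mathbb R^d$ of at most $w$ points, for $j\in[\Lambda]$ and $v\in[\Delta]$, and
- sets $P_y\in\mathcal C$, for $y\in[\Delta]^\Lambda$.

For all $y$ and $j$, we require that $Z_{j,v}\subseteq P_y$ whenever $v\ne y_j$. We also require that exactly one point of $Z_{j,y_j}$ lies outside $P_y$, and that this point is determined by $y_1,\dots,y_j$.

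#### 3.1.1 Ladders Force Failures

**Lemma 3.2.** Suppose $\mathcal C$ has a ladder with $\Delta\ge16\Lambda$ and $16\Lambda^2\epsilon\lceil w/H\rceil\le1$. Then, for numeric preconditions from $\mathcal C$,
$$n(\Lambda-1,\epsilon,1/2)\ \ge\ \frac{\Delta}{48\Lambda^2\epsilon}.$$

*Proof.* Every object $o$ carries a point of $\mathbb R^d$. The only action, $\alpha(o)$, requires this point to lie in $P_y$, and its only effect is $\mathit{done}(o)$. A problem is a set of objects, none of them done, and its goal is that all be done. Its demonstration applies $\alpha$ to each object in a fixed order.

Split each $Z_{j,v}$ into at most $\lceil w/H\rceil$ problems of at most $H$ objects, with different object names in different problems. Let $\mathcal D_0$ give each of these problems probability $p=16\Lambda\epsilon/\Delta$. The total is at most $1$ by hypothesis, and the remainder goes to a problem with an empty goal.

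Let $\Pi_j(y_1,\dots,y_j)$ be the problem from $Z_{j,y_j}$ that contains the point outside $P_y$. Obtain $\mathcal D_y$ from $\mathcal D_0$ by moving the probability of these $\Lambda$ problems to the empty-goal problem. All demonstrations in $\mathcal D_y$ are valid under $P_y$.

Suppose a learner meets Definition 2 with $n$ samples. Choose $y$ uniformly, train on $\mathcal D_y$, and present $\Pi_j(y_1,\dots,y_j)$ in round $j$. Every plan returned in these rounds fails. Define
$$R_j=\{v:\ \pi_j\text{ declines }\Pi_j(y_1,\dots,y_{j-1},v)\}.$$
If there are at most $\Lambda-1$ failures, then $y_j\in R_j$ for some $j$. For $v\neq y_j$, the problems in the definition of $R_j$ are distinct and have probability $p$ under $\mathcal D_y$. So if $\pi_j$ is $(1-\epsilon)$-complete, then $|R_j|\le\epsilon/p+1\le\Delta/(8\Lambda)$. Hence the event
$$\mathcal E=\{\text{for some }j,\ \ y_j\in R_j\text{ and }|R_j|\le\Delta/(8\Lambda)\}$$
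has probability at least $1/2$.

Now consider a reference run that is identical except that the training set comes from $\mathcal D_0$. The problem and the feedback of round $i$ depend on $y$ only through $y_1,\dots,y_i$. Therefore, in the reference run, $R_j$ is independent of $y_j$, and $\mathcal E$ has probability at most $1/8$.

The two training sets can be coupled to differ with probability at most $n\Lambda p$. Thus $n\Lambda p\ge3/8>1/3$, which gives the bound. ∎

*Remark.* The problems presented above are unsolvable, but this is not essential. Add a second action, never demonstrated, that achieves $\mathit{done}(o)$ using a key whose $\lceil\log_2(24\Lambda)\rceil$ Boolean attributes match a hidden random pattern. Put one key of each pattern in every problem, so that all problems are solvable. Let the reference run treat the new action as inapplicable. It tests at most one key per round, so the runs diverge with additional probability at most $1/24$. We still obtain $n\Lambda p\ge1/3$.

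#### 3.1.2 Ladders for Linear Preconditions

**Lemma 3.3.** For all integers $\sigma\ge2$ and $h\ge0$, conjunctions of $K$ linear inequalities in $\mathbb R^d$ have a ladder of depth $K(q+h)$, width $\sigma^q$ and thickness $\sigma^h$.

*Proof.* The hidden data are $K$ tables of digits $y^\kappa_{i,l}\in\{0,\dots,\sigma-1\}$, where $\kappa\in[K]$ is the table, $i\in[q]$ the row and $l\in[q+h]$ the column. Put
$$\rho=\frac1{4q\sigma},\qquad \tau^\kappa_i=\kappa+\sum_l y^\kappa_{i,l}\,\rho^l .$$
Let $P_y$ be the set of points $z$ that satisfy, for each $\tau\in\{\tau^1,\dots,\tau^K\}$, the linear inequality
$$\tau_q^2+\sum_{i=1}^{q-1}\tau_i^2\,z_i+\sum_{i=1}^{q}\tau_i\,z_{q-1+i}+z_{2q}\ \ge\ 0.\tag{1}$$

*Points that test a guess.* A *guess* names a table $\kappa$ and proposes the first $l_i\ge0$ digits of each row $i$. Let $t_i$ be the value of $\tau_i^\kappa$ with these digits followed by zeros, and define
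$$E(\tau)=\sum_{i=1}^q\rho^{-2l_i}(\tau_i-t_i)^2-\tfrac14 .$$
In $\rho^{2l_q}E(\tau)$ the coefficient of $\tau_q^2$ is $1$. This polynomial therefore equals the left side of (1) for a suitable $z$, which we call the point of the guess. If $d$ is odd, we set $z_d=0$.

The digits after column $l$ contribute between $0$ and $\sigma\rho^{l+1}=\rho^l/(4q)$ to a coordinate. There are three cases.

- If the guess is right, then $|\tau^\kappa_i-t_i|\le\rho^{l_i}/(4q)$ for all $i$. So $E(\tau^\kappa)\le\frac1{16q}-\frac14<0$.
- If it is wrong in row $i$, the first wrong digit gives $|\tau^\kappa_i-t_i|\ge\frac34\rho^{l_i}$. So $E(\tau^\kappa)\ge\frac9{16}-\frac14>0$.
- For $\kappa'\ne\kappa$, we have $|\tau_i^{\kappa'}-t_i|\ge\frac34$. So $E(\tau^{\kappa'})>0$.

Thus the point of a guess lies outside $P_y$ exactly when the guess is right.

*Levels.* Divide each table into $q+h$ blocks of $q$ cells. First, list the cells of the first $h$ columns row by row, and cut this list into $h$ consecutive blocks. Then let the last $q$ cells of each row form one further block.

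The *context* of a block is the set of cells outside it that lie to the left of one of its cells in the same row. A block of the first kind has context only in the row where it starts, and this context has fewer than $h$ cells. A block of the second kind has a context of $h$ cells. In both cases the context lies in earlier blocks, and the block together with its context is a prefix of every row.

Number the blocks of all tables as $j=1,\dots,K(q+h)$, keeping this order within each table. Let $y_j\in[\sigma^q]$ encode the digits of block $j$. Let $Z_{j,v}$ contain the points of the at most $\sigma^h$ guesses that put $v$ in block $j$ and any digits in its context.

If $v\ne y_j$, all these guesses are wrong. If $v=y_j$, exactly one is right, and it is determined by $y_1,\dots,y_j$. ∎

**Theorem 3.4.** The lower bounds in Theorem 3.1 hold.

*Proof.* Let $h=\max(0,b+1-q)$ and $\Lambda=K(q+h)$. Then $\Lambda\ge K(b+1)>B$, so $n(B,\epsilon,\delta)\ge n(\Lambda-1,\epsilon,1/2)$.

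If $b<q$, then $h=0$, and Lemma 3.3 gives ladders of thickness $1$ and unbounded width. By Lemma 3.2, the sample complexity is infinite for all $\epsilon\le1/(16\Lambda^2)$.

If $b\ge q$, put $c=\lfloor1/(16\Lambda^2\epsilon)\rfloor$ and $\sigma=\lfloor(cH)^{1/h}\rfloor$. Then $\lceil\sigma^h/H\rceil\le c$, and $\sigma^q\ge16\Lambda$ for small $\epsilon$. The two lemmas give
$$n(B,\epsilon,\delta)\ge\frac{\sigma^q}{48\Lambda^2\epsilon}=\Omega\big(\epsilon^{-1}(H/\epsilon)^{q/h}\big).\qquad∎$$

## 4. The GuardSAM Algorithm

### 4.1 Overview

A single inequality that holds on $Q_\alpha$ is rarely violated by a new trajectory. N-SAM\* can be incomplete because it enforces all such inequalities at once. GuardSAM enforces only a limited number, and uses failures to decide which.

The inequalities come in small groups called *guards*. Every real inequality is implied by one guard, and for fixed $d$ there are only $O((nH)^q)$ guards per action. Completeness allows about $\epsilon n$ guards to be enforced at a time. We choose them so that each failure multiplies the weight of a correct guard by about $\epsilon n$, while the total weight barely grows. For each real inequality, this can happen only about $q\log(nH)/\log(\epsilon n)$ times.

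Guards are a form of the halfspace containers of Braverman et al. [17]. The reweighting follows Littlestone [18], Clarkson [19], and Brönnimann and Goodrich [20], with much larger updates.

### 4.2 Learning Numeric Preconditions

Fix an observed action, and let $Q=Q_\alpha$ have dimension $e\le d$. For each nonempty proper face $F$ of $Q$, fix an affine function $g_F$ that is zero on $F$ and positive on $Q\setminus F$. The sum of the inequalities of the facets containing $F$ is one choice.

**Definition 4 (Guard).** A *flag* $\phi$ is a chain of faces $F_0\subset\dots\subset F_{e-1}$ of $Q$ with $\dim F_i=i$. Its *guard* is the conjunction of the inequalities $g_{F_i}\ge0$. For $z\in\operatorname{aff}Q$, let $V(z)$ be the set of flags whose guards $z$ violates. If $e=0$, there is one flag and its guard is empty.

**Example 1.** Let $Q$ be the unit square in the $(x,y)$-plane. The flag formed by the origin and the bottom edge has the guard $x+y\ge0\wedge y\ge0$. This guard implies the inequality $x+3y+1>0$, because $x+3y+1=1+(x+y)+2y$.

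**Lemma 4.1.** Every linear inequality that holds on $Q$, strict or not, is implied on $\operatorname{aff}Q$ by a single guard.

*Proof.* Write the inequality as $g\ge0$ or $g>0$, and let $c=\min_Qg$. Then $c\ge0$ or $c>0$, respectively. The function $f=g-c$ is nonnegative on $Q$, and its zeros in $Q$ form a nonempty face $F$.

If $F\ne Q$, let $\lambda>0$ be the minimum of $f(v)/g_F(v)$ over the vertices $v\notin F$. Then $f-\lambda g_F$ is nonnegative on $Q$ and vanishes on a strictly larger face. Repeat until the remainder vanishes on $Q$, and hence on $\operatorname{aff}Q$.

This gives $g=c+\sum_F\lambda_Fg_F$ on $\operatorname{aff}Q$, where the coefficients are positive and the faces form a chain. Extend the chain to a flag. Its guard implies $g\ge c$. ∎

We use the Upper Bound Theorem [21, 22] in the following form. For $e\ge2$, a triangulated $(e-1)$-sphere with $v$ vertices has at most
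$$\binom{v-\lceil e/2\rceil}{\lfloor e/2\rfloor}+\binom{v-\lfloor e/2\rfloor-1}{\lceil e/2\rceil-1}\le2v^{\lfloor e/2\rfloor}$$
simplices of dimension $e-1$.

**Lemma 4.2.** $Q$ has at most $\Phi=2\,d!\,(nH)^q$ flags.

*Proof.* This is clear for $e\le1$. Otherwise, take a pulling triangulation of the boundary of $Q$. It triangulates every proper face and uses only the vertices of $Q$, of which there are at most $nH$.

Given a flag, choose simplices $s_0\subset\dots\subset s_{e-1}$ with $s_i\subseteq F_i$ and $\dim s_i=i$. This is possible because every simplex in the triangulation of $F_i$ lies in one of dimension $i$. The chain determines the flag, since $F_i=Q\cap\operatorname{aff}s_i$. There are at most $2(nH)^q$ choices for $s_{e-1}$, and each contains $e!$ chains. ∎

The algorithm uses three parameters:
$$\ell=\ln\frac{4d|A|nH}{\delta},\qquad m=\left\lfloor\frac{\epsilon n}{10|A|d^2\ell}\right\rfloor,\qquad\theta=\frac{d^2\ell}{m}.$$
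We assume $m\ge1$, which follows from condition (2) below.

**Lemma 4.3.** Given positive weights on the flags, with total $W$, one can select at most $m$ flags with the following property. If $z\in\operatorname{aff}Q$ satisfies all the selected guards, then $V(z)$ has weight at most $\theta W$.

*Proof.* We may assume $\theta<1$. The set $V(z)$ is determined by the signs of at most $d\Phi$ affine functions. Since $k$ affine functions on $\mathbb R^d$ have at most $(2k+1)^d$ sign patterns, the number of distinct sets $V(z)$ is at most
$$(3d\Phi)^d\le(4dnH)^{d^2}\le e^{\theta m}.$$
Call such a set *heavy* if its weight exceeds $\theta W$. For any nonempty collection of heavy sets, averaging by weight shows that some flag belongs to more than a $\theta$ fraction of them.

Repeatedly select a flag that belongs to the most heavy sets not yet hit. After $m$ steps, at most $e^{\theta m}(1-\theta)^m<1$ heavy sets remain. If $z$ satisfies all the selected guards, then $V(z)$ contains no selected flag, so it is not heavy. ∎

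**Algorithm 1: GuardSAM**

1. Compute the skeleton $M_0$. For each observed action $\alpha$, give every flag of $Q_\alpha$ weight $1$ and set $j_\alpha=0$.
2. For each observed action, select flags by Lemma 4.3. Let $M$ be $M_0$ with the selected guards added as preconditions.
3. Plan with $M$ until a plan fails, say at action $\alpha$ and point $z$.
4. Increase $j_\alpha$ by one. Multiply the weight of every flag of $Q_\alpha$ in $V(z)$ by $1+1/(j_\alpha\theta)$. Return to step 2.

The skeleton and the hulls never change. Every learned precondition is a conjunction of literals and linear conditions, so $M$ is an ordinary PDDL2.1 model. The algorithm is not told $K$ or the failure budget.

### 4.3 Number of Failures

**Theorem 4.4.** Let $b\ge q$ be an integer, $\Lambda=K(b+1)$ and $\Gamma=20|A|d^6\Lambda^2\ell^2$. Suppose that
$$n\ \ge\ \frac\Gamma\epsilon\left(\frac{\Gamma H}{\epsilon}\right)^{q/(b+1-q)}.\tag{2}$$
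Then, for every training set and every sequence of problems, each real inequality is violated in at most $b$ failures. In particular, there are at most $Kb$ failures.

*Proof.* By Lemma 2.1, every failure occurs at a point $z\in\operatorname{aff}Q_\alpha$ that satisfies the selected guards of an action $\alpha$ and violates one of its real inequalities.

Consider the $j$-th failure of $\alpha$, and let $W$ be the total weight of its flags beforehand. By Lemma 4.3, the update adds at most $\theta W/(j\theta)=W/j$. After $J$ failures of $\alpha$, the total weight is therefore at most
$$\Phi\prod_{j=1}^J(1+1/j)=\Phi\,(J+1).$$

Suppose the claim is false, and stop at the first failure at which some inequality is violated for the $(b+1)$-th time. Let $\alpha$ be its action. This action has then failed $J\le Kb+1\le\Lambda$ times.

The inequality holds on $Q_\alpha$, so by Lemma 4.1 it is implied by the guard of some flag $\phi$. Each of the $b+1$ violating points has $\phi\in V(z)$. Each therefore multiplied the weight of $\phi$ by more than $1/(\Lambda\theta)$. Hence
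$$(\Lambda\theta)^{-(b+1)}\le\Phi\,(\Lambda+1).\tag{3}$$

On the other hand, $m\ge\epsilon n/(20|A|d^2\ell)$ gives $1/(\Lambda\theta)\ge d^2\Lambda\cdot\epsilon n/\Gamma$. Condition (2) is equivalent to $(\epsilon n/\Gamma)^{b+1}\ge(nH)^q$. So
$$(\Lambda\theta)^{-(b+1)}\ge d^{2(b+1)}\,\Lambda^{b+1}\,(nH)^q .$$
Since $b\ge q\ge1$, we have $d^{2(b+1)}\ge d^{d+1}\ge2\,d!$ and $\Lambda^{b+1}\ge\Lambda^2>\Lambda+1$. This contradicts (3). ∎

Like the safety of N-SAM\*, this bound holds with certainty and makes no assumption about $\mathcal D$. The failures also need not be physical. Suppose a verifier supplies a state in which the current model is unsafe, whenever one exists. After at most $Kb$ such counterexamples, the model is safe in the sense of Definition 1.

### 4.4 Completeness

A model *covers* a trajectory if it allows each of its steps. Suppose a model obtained by adding preconditions to $M_0$ covers a sample from $\mathcal D$. By Lemma 2.1, the demonstrated plan is valid in that model, so the planner does not decline the problem. It therefore suffices to bound the probability of an uncovered trajectory.

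**Lemma 4.5.** Let $U=|A|(N_L+d+1)$, and suppose that
$$n\ge\frac4\epsilon\left(U+\ln\frac2\delta\right).\tag{4}$$
With probability at least $1-\delta/2$, the skeleton covers all but an $\epsilon/2$ fraction of $\mathcal D$.

*Proof.* Let $p_i$ be the probability that a new trajectory is not covered by the skeleton of the first $i$ samples. This sequence is nonincreasing. Let $Y_i$ indicate that sample $i$ is not covered by the skeleton of its predecessors.

Each uncovered sample removes a literal from a precondition or raises the dimension of an affine hull, where the empty hull has dimension $-1$. Hence $\sum_iY_i\le U$.

The product $\prod_{i=1}^n2^{-Y_i}/(1-p_{i-1}/2)$ has expectation $1$. If $p_n>\epsilon/2$, it is at least $2^{-U}e^{\epsilon n/4}\ge2/\delta$. Markov's inequality completes the proof. ∎

**Theorem 4.6.** Under (4), with probability at least $1-\delta$, every model that GuardSAM can produce is $(1-\epsilon)$-complete.

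*Proof.* We use the $\epsilon$-net bound of Blumer et al. [23]. Suppose a family of events induces at most $G$ subsets on any $2n$ samples, and $\beta n\ge8$. Then $n$ samples miss some event of probability above $\beta$ with probability at most $2G\,2^{-\beta n/2}$.

For each action $\alpha$, apply this to the events "the trajectory applies $\alpha$ at a point where $g<0$", with $g$ affine. Any $2n$ trajectories contain at most $2nH$ points, and halfspaces have VC dimension $d+1$. So we may take $G=(3nH)^{d+1}$.

Let $\beta=5d\ell/n$. Then
$$2^{-\beta n/2}\le e^{-(d+1)\ell}\le\frac{\delta}{|A|}\,(8nH)^{-(d+1)}.$$
Summing over the actions, the probability of a miss is at most $2\delta(3/8)^{d+1}\le\delta/2$.

When there is no miss, every inequality $g\ge0$ that holds on some $Q_\alpha$ excludes at most a $\beta$ fraction of the trajectories. A model adds at most $|A|dm$ such inequalities, and $|A|dm\beta\le\epsilon/2$. Combining this with Lemma 4.5 proves the claim for all choices of guards at once. ∎

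### 4.5 Runtime

The faces and flags of a hull can be listed with $(dnH)^{O(d)}$ arithmetic operations. The sets $V(z)$ can be read from the arrangement of the functions $g_F$, which takes $(dnH)^{O(d^2)}$ operations. The same bound covers each greedy selection, and a new selection is needed only after a failure.

Like N-SAM\*, GuardSAM thus runs in polynomial time for fixed $d$. It adds at most $dm<n$ inequalities per action, whereas the hull can have on the order of $(nH)^q$ facets.

### 4.6 Optimality

*Proof of Theorem 3.1.* The lower bounds are Theorem 3.4. For $b\ge q$ and fixed parameters, $\Gamma=O(\ell^2)$. So (2) and (4) hold for some $n=\tilde O\big(\epsilon^{-1}(H/\epsilon)^{q/(b+1-q)}\big)$. Theorems 4.4 and 4.6 then give at most $Kb\le B$ failures, together with completeness. ∎

Conditions (2) and (4) are explicit, so they also apply when the domain is large. In the next statement, $\tilde O$ hides only logarithmic factors.

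**Corollary 4.7.**

1. With $\tilde O\big(\mathrm{poly}(|A|,d,K)\,H/\epsilon^2+|A|N_L/\epsilon\big)$ trajectories, GuardSAM has fewer than $Kd$ failures.
2. With $\tilde O\big((\mathrm{poly}(|A|,d,K)+|A|N_L)/\epsilon\big)$ trajectories, it has $\tilde O(Kd)$ failures.

In both cases, all its models are $(1-\epsilon)$-complete with probability at least $1-\delta$.

*Proof.* For the first claim, take $b=2q-1$, so that (2) reads $n\ge\Gamma^2H/\epsilon^2$. For the second, take $b=\tilde O(d)$ with $b+1-q\ge q\log_2(\Gamma H/\epsilon)$. Then (2) follows from $n\ge2\Gamma/\epsilon$. ∎

## 5. Extension to Nonlinear and Disjunctive Preconditions

We now let the numeric precondition of $\alpha$ be any member of a known *semialgebraic family*
$$\mathcal C_\alpha=\{P_u:u\in\mathbb R^p\},\qquad P_u=\{z:\psi(z,u)\},$$
where $\psi$ is a fixed Boolean combination of polynomial inequalities. The other assumptions are unchanged.

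**Definition 5 (Rank).** The *rank* $r(\mathcal C)$ is the largest $\Lambda\ge0$ such that $\mathcal C$ has ladders of depth $\Lambda$, thickness $1$ and every width.

Such a ladder realizes $\Delta^\Lambda$ patterns on $\Lambda\Delta$ points. The bound on sign patterns of polynomials [24] allows only $O((\Lambda\Delta)^p)$ patterns, so $r(\mathcal C)\le p$. Ladders of thickness $1$ are known in model theory as ict-patterns, where they define dp-rank [25].

**Theorem 5.1.** Fix semialgebraic families $\mathcal C_\alpha$, and let $B^*=\sum_\alpha r(\mathcal C_\alpha)$.

1. If $B<B^*$, then $n(B,\epsilon,1/2)=\infty$ for all sufficiently small $\epsilon$.
2. If $B\ge B^*$, then $n(B,\epsilon,\delta)$ is at most polynomial in $H/\epsilon$, $N_L$ and $\log(1/\delta)$. The polynomial depends on the families.

The proof uses a potential in the style of the shattering probabilities of [14], together with Erdős's argument for finding complete multipartite hypergraphs [26].

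*Proof.* The proof of Lemma 3.2 does not need all levels to concern the same action. Give each action its own object type and stack the ladders. This proves the first claim.

For the second claim, we add one precondition to each action of the skeleton. Fix $\alpha$, write $r=r(\mathcal C_\alpha)$, and choose a width $\Delta$ for which there is no ladder of depth $r+1$ and thickness $1$.

*Sampling points.* In each trajectory, pick a uniformly random position in $[H]$. Record its point if there is an $\alpha$-step at that position. Otherwise record a symbol $\bot$, which by convention belongs to every $P_u$. The records are independent with a common law $\mu$. Split them into halves $S_0$ and $S_1$, with empirical measures $\mu_0$ and $\mu_1$.

Call a tuple *suspect* if some $P_u$ contains $S_0$ and excludes every entry of the tuple. For an $r$-tuple $T$, let $N(T)=\{z:(T,z)\text{ is suspect}\}$.

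Given $S_0$, the sets $N(T)$ are defined by one existential formula with $O(1)$ variables and $O(n)$ polynomials of bounded degree. By quantifier elimination, such a family has VC dimension $O(\log n)$ [27]. It is also independent of $S_1$. Uniform convergence therefore gives the following, with probability at least $1-\delta/(2|A|)$ and with $\xi=\tilde O(n^{-1/2})$:
$$|\mu_i(P_u)-\mu(P_u)|\le\xi\ \ (i=0,1),\qquad|\mu_1(N(T))-\mu(N(T))|\le\xi\qquad\text{for all }u,T.\tag{5}$$

*The learner.* For a tuple $Z$ of length $i\le r+1$, let $\Psi(Z)$ be the fraction of tuples $T\in S_1^{\,r+1-i}$ for which $(Z,T)$ is suspect. Put $\eta=\epsilon/(2|A|H)$ and $t_i=(\eta/2)^{r+1-i}$.

Let $Z$ list the $i$ points at which $\alpha$ has failed so far. The learner allows a point $z$ if and only if
$$\Psi(Z,z)<t_{i+1}.$$
By quantifier elimination, this condition is a Boolean combination of polynomial inequalities in $z$.

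*Failures.* Suppose $i=r$. Since $t_{r+1}=1$, a point $z$ is allowed only if $(Z,z)$ is not suspect. The real precondition contains $S_0$ and excludes $Z$, so it must contain $z$. Hence $\alpha$ fails at most $r$ times.

*The initial potential.* Assume (5). Draw an array with $r+1$ rows and $\Delta$ columns independently from $\mu_1$. A *transversal* takes one entry from each row. We claim that
$$\Pr[\text{all transversals are suspect}]\ge\Psi(\emptyset)^{\Delta^{r+1}}.$$
To see this, start with one entry per row and widen the rows one at a time. Given the other rows, the conditions on the $\Delta$ entries of the widened row are independent and equally likely. By Jensen's inequality, the new probability is at least the $\Delta$-th power of the old one.

Fix a witness $P_u$ for each suspect tuple. It has $\mu_0(P_u)=1$, so $\mu_1(P_u)\ge1-2\xi$. The entries off a transversal are independent of that transversal. Hence the probability that the witness of some suspect transversal excludes an entry off it is at most $\Delta^{r+1}\cdot(r+1)\Delta\cdot2\xi$.

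If all transversals are suspect and no witness excludes an additional entry, the array is a ladder of depth $r+1$ and width $\Delta$. No such ladder exists. Therefore
$$\Psi(\emptyset)^{\Delta^{r+1}}\le2(r+1)\Delta^{r+2}\xi .$$
A polynomial sample size thus ensures $\Psi(\emptyset)<t_0$ and $\xi\le t_0$.

*Completeness.* Failures occur only at allowed points, so $\Psi(Z)<t_i$ holds at all times. By (5),
$$\mathbb E_{z\sim\mu}\Psi(Z,z)\le\mathbb E_{z\sim\mu_1}\Psi(Z,z)+\xi=\Psi(Z)+\xi\le2t_i .$$
By Markov's inequality, the disallowed points have $\mu$-measure at most $2t_i/t_{i+1}=\eta$. A new trajectory therefore contains a disallowed $\alpha$-step with probability at most $H\eta=\epsilon/(2|A|)$. Summing over the actions and applying Lemma 4.5 completes the proof. ∎

**Corollary 5.2.**

1. The preconditions $x\le u_1\vee y\le u_2$ have failure threshold $1$.
2. Conjunctions of $K$ polynomial inequalities, each with a constant term and arbitrary coefficients on a known set of $D\ge2$ nonconstant monomials, have failure threshold $K\lfloor D/2\rfloor$.

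*Proof.* For the first claim, the excluded region is a quadrant $\{x>u_1,\ y>u_2\}$. A quadrant can isolate any one of the points $(v,-v)$, $v\in[\Delta]$, so the rank is at least $1$.

A ladder of depth $2$, width $3$ and thickness $1$ would give six points from which quadrants isolate nine different pairs. But such a pair is determined by a member with the smaller $x$-coordinate: its partner is the highest of the other points whose $x$-coordinate is at least as large. So there are at most six such pairs, and the rank is $1$.

For the second claim, evaluating the monomials turns a ladder into one for $K$ linear inequalities in $\mathbb R^D$. By Lemma 3.2 and Theorem 3.1, the rank is at most $Kk$, where $k=\lfloor D/2\rfloor$.

Conversely, substitute $x_i=t^{(g+1)^{i-1}}$, where $g$ is the maximum degree. The monomials become distinct positive powers of $t$. Given $k$ distinct positive integers $a_1,\dots,a_k$, some nonzero combination of $1$ and $2k$ of these powers vanishes at the $2k$ values $a_i\pm\frac14$.

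By Descartes' rule of signs, these are all of its positive roots, and they are simple. After a change of sign if needed, the combination is negative at the $a_i$ and positive at all other positive integers. Thus $K$ inequalities can exclude exactly any chosen $Kk$ of the points with $t=1,2,\dots$. This gives ladders of depth $Kk$, thickness $1$ and every width. ∎

## 6. Discussion: Computational Cost

Corollary 4.7 makes both the trajectories and the failures polynomial in $d$, but the runtime remains superpolynomial in $d$. This is probably unavoidable.

**Proposition 6.1.** Suppose a learner meets Definition 2 for $|A|=H=1$, and that its sample size, failure budget and runtime are polynomial in $d$, $K$, $1/\epsilon$, $1/\delta$ and the bit length of the input. The runtime includes evaluating policies. Then intersections of $K$ halfspaces in $\mathbb R^d$ are PAC learnable in polynomial time.

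*Proof.* We use the equivalent form of PAC learning with separate sources of positive and negative examples. Encode each example as a one-object problem, as in Lemma 3.2, and train on positive examples.

Draw $\lceil\epsilon^{-1}\ln((B+1)/\delta)\rceil$ fresh negative examples. If the current policy returns a plan for one of them, present that problem, which causes a failure, and repeat. Otherwise, output the classifier that accepts the points for which the policy returns a plan.

With probability at least $1-2\delta$, this stops within $B+1$ iterations and has error at most $\epsilon$ on each source. ∎

Klivans and Sherstov [28] show that no such PAC learner exists unless the $\tilde O(k^{1.5})$-unique shortest vector problem in $k$-dimensional lattices can be solved in polynomial time.

## 7. Conclusion and Future Work

We determined the cost, in failed plans, of learning numeric preconditions from successful trajectories. For $K$ linear inequalities in $d$ variables, exactly $K\lfloor d/2\rfloor$ failures separate infinite from finite sample complexity. For every fixed budget at or above this threshold, GuardSAM attains the optimal dependence on accuracy and plan length, up to logarithms. For general semialgebraic preconditions, the threshold is the rank of the family, which never exceeds its number of real parameters.

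Several questions remain open. The dependence of our sample bounds on $d$ and $K$ is not tight, and we do not know the optimal sample complexity for general semialgebraic families. Our analysis assumes exact arithmetic and noise-free observations. Finally, we have not evaluated GuardSAM empirically. A practical version would need to sample guards instead of enumerating them.
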